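\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\renewcommand{\P}{\mathbb P}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Speed Limits in SPDE Models for Cell Repolarisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulations by Altmeyer, Bretschneider, Jan\'ak and Rei\ss{} indicate that dynamic noise shortens the time a cell needs to repolarise after its signal is reversed. We determine how far such a speed-up can go for reaction-diffusion equations on a circle with Lipschitz kinetics, bounded coupling to the signal and additive space-time white noise. Suppose that the cell keeps its front for a time $T$ under a constant signal, and that the reversal may come at any time up to $T$. Then its delay is at least $(1-o(1))\log(T)/J$ as $T\to\infty$, for an explicit signal-to-noise ratio $J$. Whenever the inhibitor diffuses faster than the activator, we construct kinetics, depending on $T$, which attain this bound, even among cells that never repolarise without noise. The Meinhardt kinetics come within a factor $1.23$ for tuned parameters and weak signal and noise. Without an inhibitor, for a cell in equilibrium whose response is read from its current profile, the optimal delay over all confining kinetics is $T\exp(-(1+o(1))\sqrt{8\kappa\log T})$, with an explicit constant $\kappa$.
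\end{abstract}

\section{Introduction}

Noise in a stochastic partial differential equation (SPDE) can help a pattern to react to a change in its environment. The same noise can make the pattern react when nothing has changed. A short response time is therefore meaningful only together with the lifetime of the pattern in a constant environment. We find the optimal relation between these two times in models for cell repolarisation.

The models describe an activator $A$ and an inhibitor $I$ on the cell contour $\Lambda=\R/(L\mathbb Z)$ by
\begin{equation}\label{eq:model}
\begin{cases}
\partial_tA=D_A\Delta A+f(A,I)-a\,\vartheta_s(t)\cos(2\pi x/L)\,g(A,I)+\sigma_A\xi_A,\\
\partial_tI=D_I\Delta I+f_I(A,I)+\sigma_I\xi_I,
\end{cases}
\end{equation}
with independent space-time white noises $\xi_A$, $\xi_I$. An external signal of strength $a$ modulates the production rate $g$. Its sign $\vartheta_s(t)$ equals $-1$ for $t<s$ and $+1$ for $t\ge s$. The cell has its front at $x=0$ initially and should move it to $x=L/2$ after the reversal time $s$.

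Activator-inhibitor models of cell orientation go back to Meinhardt \citep{Mei}, and a two-variable version was fitted to reversal experiments in \citep{Loc}. Altmeyer, Bretschneider, Jan\'ak and Rei\ss{} \citep{ABJR} added dynamic noise to this model. Besides estimating $D_A$, they found by simulation that noise accelerates repolarisation. Their median time to repolarisation falls from $48.9$ at $\sigma_A=0$ to $30.5$ at $\sigma_A=0.1$. We ask how far this effect can be pushed, by any choice of kinetics, if the front has to survive for a time $T$ when the signal is not reversed. For $|g|\le\bar g$ the answer depends on
\begin{equation}\label{eq:J}
J=\frac{a^2\bar g^2L}{\sigma_A^2}\qquad\text{and}\qquad\kappa=\frac{JL^2}{4\pi^2D_A}.
\end{equation}
Here $J$ bounds the rate at which information about the reversal enters the cell, and $\kappa$ is this rate multiplied by the time in which diffusion erases a front.

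We show that the optimal delay is asymptotically $\log(T)/J$ whenever $D_I>D_A$. It is attained by rotation invariant kinetics at the threshold of the Turing instability. They can be chosen such that the cell never repolarises without noise. In the other direction, suppose that a cell without an inhibitor is in equilibrium with the old signal and that repolarisation is read from its current profile. Then no confining nonlinearity achieves a delay below $T^{1-o(1)}$, and we find the leading term of the correction, including its constant.

Limits to chemical sensing have been studied since \citep{BP}. Closest to our question is the work of Siggia and Vergassola \citep{SV}, who apply sequential decision theory to cells and show that phosphorylation networks can implement optimal decision rules. See also \citep{Kob} for kinetics implementing a Bayesian filter and \citep{NF} for Bayesian gradient sensing. These works do not treat SPDEs. In \eqref{eq:model} the evidence is spread along the contour, and it has to be weighted, pooled and stored by local reactions and diffusion alone. Repolarisation in spatial models is studied by bifurcation analysis in \citep{BE}, and loss of polarity through molecular noise by simulation in \citep{KC}. Noise-assisted transitions in periodically forced scalar SPDEs are analysed in \citep{BN}. We are not aware of earlier matching bounds over all kinetics for spatial models.

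Mathematically, the bound $\log(T)/J$ adapts the arguments of Lorden \citep{Lor} and Lai \citep{Lai} from change-point detection. The main contributions are its attainment within \eqref{eq:model} and the bound without an inhibitor. The construction realises a rotation invariant analogue of Page's CUSUM rule \citep{Pag} in the critical Fourier mode. The reduction to this mode is in the spirit of amplitude equations \citep{Blo}, but it has to hold for exponentially long times. The scalar bound is a stochastic relative of the theorem of Casten, Holland and Matano \citep{CH,Mat} on the absence of stable patterns. Its proof combines Gaussian domination \citep{FSS,DLS} with the forward-backward martingale decomposition \citep{LZ,NPSS}.

Section \ref{sec:model} defines delay and persistence, and Section \ref{sec:limit} gives the general lower bound. Cells attaining it are presented in Section \ref{sec:attain}, and cells without an inhibitor are treated in Section \ref{sec:scalar}. Section \ref{sec:disc} discusses the scope of the results. The proofs are in Appendix \ref{sec:proofs}.

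\section{The model and the reversal experiment}\label{sec:model}

Let $L,D_A,D_I,a,\bar g,\sigma_A>0$ and $\sigma_I\ge0$. By \emph{kinetics} we mean globally Lipschitz functions $f,f_I,g:\R^2\to\R$ with $|g|\le\bar g$. They do not depend on $x$, so the cell has no built-in direction. The initial value lies in $C(\Lambda;\R^2)$, is independent of the noise and does not depend on $s$. Then \eqref{eq:model} has a unique continuous mild solution $X=(A,I)$ \citep{DZ14}. Its law is denoted by $\P_s$, where $s=\infty$ means that the signal is never reversed. The stochastic Meinhardt model of \citep{ABJR} is the case $s=0$ with
\begin{equation}\label{eq:meinhardt}
g(A,I)=\frac{r_A(b_A+A^2)}{(\zeta_I+|I|)(1+\zeta_AA^2)},\qquad f=g-r_AA,\qquad f_I=b_IA-r_II.
\end{equation}
Let $\mu_{\rm front}(t)$ be the mean of $A(t)$ over $[0.4L,0.6L]$, and let $\mu_{\rm rear}$ be the mean of $A(0)$ over $[-0.1L,0.1L]$. The time to repolarisation in \citep{ABJR} is
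\[
\tau_\gamma=\inf\{t\ge0:\mu_{\rm front}(t)\ge\gamma\mu_{\rm rear}\},
\]
with $\gamma=1/2$ in the simulations. Our constructions with an inhibitor use this criterion, while the lower bounds allow for more general ones.

Fix an error level $0<\alpha<1/2$ throughout. For $0<\delta\le T$ we say that a stopping time $\tau$ of $X$ has \emph{persistence} $T$ and \emph{delay} $\delta$ if
\begin{equation}\label{eq:def}
\P_\infty(\tau\le T)\le\alpha\qquad\text{and}\qquad\sup_{0\le s\le T}\P_s(\tau>s+\delta)\le\alpha.
\end{equation}
The first condition is the control experiment without a reversal. The second one expresses that the cell does not know when the reversal comes. Criteria of this type are used in change-point detection, cf.\ \citep{HV}.

\section{A limit to the effect of noise}\label{sec:limit}

Let $\Phi$ denote the standard normal distribution function.

\begin{theorem}\label{thm:lower}
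For all kinetics, all initial laws, all stopping times $\tau$ and all $\delta>0$,
\begin{equation}\label{eq:median}
\P_0(\tau\le\delta)\le\Phi\big(\Phi^{-1}(\P_\infty(\tau\le\delta))+\sqrt{2J\delta}\big).
\end{equation}
If $\tau$ has persistence $T$ and delay $\delta$, then
\begin{equation}\label{eq:lower}
\sqrt{2J\delta}\ge\Phi^{-1}(1-2\alpha)+\Phi^{-1}\big(1-\alpha/\lfloor T/\delta\rfloor\big).
\end{equation}
In particular, $\delta\ge(1-o(1))\log(T)/J$ as $T\to\infty$, where the term $o(1)$ depends only on $T$, $J$ and $\alpha$.
\end{theorem}

The leading term grows like $\sigma_A^2$. Activator noise can thus accelerate a cell of given persistence only until its delay meets this increasing bound.

\begin{remark}\label{rem:local}
Only the production rates that actually occur matter. Suppose that $|g(X)|\le\bar g$ holds on $[0,2T]\times\Lambda$ with probability at least $1-\alpha'$ under every $\P_s$, where $\alpha+\alpha'<1/2$. Truncating $g$ at $\pm\bar g$ in the signal term does not change the solution on this event. Hence \eqref{eq:lower} holds with $\alpha+\alpha'$ in place of $\alpha$.
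\end{remark}

\begin{remark}
If $\delta$ is the median time to repolarisation under $\P_0$, then \eqref{eq:median} gives $\P_\infty(\tau\le\delta)\ge\Phi(-\sqrt{2J\delta})$. The values $a=0.0128$, $L=20$, $\sigma_A=0.1$ and $\delta=30.5$ from \citep{ABJR} give $\sqrt{2J\delta}\approx4.5\bar g$. For $\bar g=0.3$, which balances the fitted degradation at $A\approx1.25$, more than $8\%$ of such cells would repolarise by time $\delta$ without any reversal. This only illustrates the scales, since we have not bounded the production rate along the simulated paths.
\end{remark}

\section{Cells attaining the limit}\label{sec:attain}

Theorem \ref{thm:lower} applies to an observer who records the whole path of both components. The next result shows that two reacting species and a simple threshold do equally well to leading order.

\begin{theorem}\label{thm:attain}
Let $D_I>D_A$, $\gamma\in[1/2,1)$ and $\varepsilon>0$. For every sufficiently large $T$ there are kinetics and a positive deterministic initial value such that $\tau_\gamma$ has persistence $T$ and delay $(1+\varepsilon)\log(T)/J$. Here $g\equiv\bar g$, $f_I=b_IA-r_II$ with $b_I,r_I>0$, the function $f$ is piecewise affine and non-increasing in $I$, and
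\[
A(0,x)=R\big(3/2+\cos(2\pi x/L)\big),\qquad R\asymp\log T.
\]
Either of the following properties can be achieved in addition.
\begin{enumerate}
\item The dynamics with the old signal have an invariant law such that, starting from this law, the first time at which $\mu_{\rm front}$ reaches the same deterministic level has the same persistence and delay.
\item Provided that $\gamma\ge2/3$, the solution with the same kinetics and initial value, but with $\sigma_A=\sigma_I=0$ and $s=0$, has $\tau_\gamma=\infty$.
\end{enumerate}
\end{theorem}

\paragraph{The front as a memory}
Between two saturation levels the kinetics are affine, the first Fourier mode is neutral and all other modes are damped. There the amplitude of the first mode integrates signal and noise against a cosine, which is the weight appearing in the log-likelihood ratio of a reversal. Saturation stops old evidence from piling up. This makes the delay insensitive to the time spent under the old signal.

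\paragraph{The largest possible speed-up}
For (ii) we add a sink acting in a narrow band of concentrations. Once a smooth profile lies below this band, the maximum principle keeps it there. The law of the noisy solution, in contrast, hardly changes. Noise then reduces the time to repolarisation from infinity to the bound of Theorem \ref{thm:lower}.

\paragraph{The Meinhardt kinetics}
The special form \eqref{eq:meinhardt} is not far from optimal when signal and noise are weak.

\begin{theorem}\label{thm:meinhardt}
Let $D_I>D_A$, $\sigma_I=0$ and $J_0>0$. For every sufficiently large $T$ there are positive parameters in \eqref{eq:meinhardt} with the following property. If $a$ is sufficiently small and $a^2r_A^2L/\sigma_A^2=J_0$, then, for a suitable deterministic initial value and a suitable $\gamma<1$, the time $\tau_\gamma$ has persistence $T$ and delay $1.23\log(T)/J_0$. Moreover, $\sup_{[0,2T]\times\Lambda}|g(X)-r_A|\to0$ in probability as $a\to0$, uniformly in $s$.
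\end{theorem}

By Remark \ref{rem:local} the lower bound for these cells is $(1-o(1))\log(T)/J_0$. In this regime the front has an amplitude of order $a$, and $\gamma$ is close to one. The first mode behaves like an exponentially weighted moving average, and the factor $1.23$ reflects the known loss of this detection rule \citep{SW}.

\section{Cells without an inhibitor}\label{sec:scalar}

Suppose now that $f$ and $g$ depend only on $A$, and discard the second equation in \eqref{eq:model}. We call these scalar kinetics \emph{confining} if $yf(y)\le C-cy^2$ for some $c,C>0$. The equation with the old signal then has a reversible invariant law $\pi_-$, given in \eqref{eq:gibbs} below. No quantitative restriction is placed on $f$. It may have any number of wells of any depth, and the dynamics may mix arbitrarily slowly.

\begin{theorem}\label{thm:scalar}
For every $0<\varepsilon<1$ there is $T_0$, depending only on $\varepsilon,\alpha,J,\kappa$, such that the following holds for $T\ge T_0$.
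\begin{enumerate}
\item Consider confining scalar kinetics with $A(0)\sim\pi_-$, and let $\tau$ be the first time at which $A$ visits a closed set $B\subset C(\Lambda)$. If $\tau$ has persistence $T$ and delay $\delta$, then
\[
\delta\ge T\exp\big(-(1+\varepsilon)\sqrt{8\kappa\log T}\big).
\]
\item For a linear $f$, for $g\equiv\bar g$ and for a half-space $B$, such a hitting time has persistence $T$ and delay $T\exp(-(1-\varepsilon)\sqrt{8\kappa\log T})$.
\end{enumerate}
\end{theorem}

To this precision no nonlinearity improves on the damped heat equation. Together with Theorems \ref{thm:lower} and \ref{thm:attain}(i) we obtain a comparison under identical rules.

\begin{corollary}
Let $D_I>D_A$. Consider cells started from an invariant law for the old signal, and first visits of the activator profile to closed sets. Let $\delta_2(T)$ be the infimum of the delays at persistence $T$ over all kinetics, and $\delta_1(T)$ the infimum over confining scalar kinetics started from $\pi_-$. Then, as $T\to\infty$,
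\[
\delta_2(T)=(1+o(1))\frac{\log T}{J},\qquad
\delta_1(T)=T\exp\big(-(1+o(1))\sqrt{8\kappa\log T}\big).
\]
\end{corollary}

\section{Discussion}\label{sec:disc}

Within the class \eqref{eq:model}, the acceleration observed in \citep{ABJR} can be arbitrarily large as a factor. For a persistent front it ends at the delay $\sigma_A^2\log(T)/(a^2\bar g^2L)$. To leading order this limit does not depend on the diffusivities, as long as $D_I>D_A$. Simulations of repolarisation times should therefore be accompanied by runs without a reversal.

The results concern optima over kinetics, and the optimal kinetics depend on $T$. They do not prove that noise accelerates repolarisation at the fitted parameters of \citep{ABJR}, and we do not discard paths with negative concentrations, as is done there. We do not know the best constant for the Meinhardt kinetics. Theorem \ref{thm:scalar} makes no claim about cells prepared in a metastable state, or about criteria that use the past of the profile.

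\appendix
\section{Proofs}\label{sec:proofs}

We write $\norm\cdot$ and $\ip\cdot\cdot$ for $L^2$-norms and inner products, and $(\mathcal F_t)$ for the filtration of the solution. Put $k=2\pi/L$ and $e=(e_1,e_2)$ with $e_1(x)=-\cos kx$, $e_2(x)=\sin kx$. Let $W_A$ be the cylindrical Wiener process associated with $\xi_A$. Positive constants $c,C$ may change from line to line.

\subsection{The general lower bound}

By Girsanov's theorem \citep[Chapter 10]{DZ14} we have for $E\in\mathcal F_{s+t}$
\begin{equation}\label{eq:girsanov}
\P_s(E)=\E_\infty\big[\mathbf 1_Ee^{M-\langle M\rangle/2}\big],\qquad
M=\frac{2a}{\sigma_A}\int_s^{s+t}\ip{e_1g(X)}{dW_A},\qquad\langle M\rangle\le2Jt,
\end{equation}
where we used $\norm{e_1}^2=L/2$. For $\lambda\ge1$ the $\lambda$-th moment of this density, given $\mathcal F_s$, is at most $e^{\lambda(\lambda-1)Jt}$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
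Take $t=\delta$ in \eqref{eq:girsanov} and put $M'=M+(2J\delta-\langle M\rangle)^{1/2}N$ with an independent standard normal variable $N$. Integrating out $N$ gives $\E_\infty e^{\lambda M'}=e^{\lambda^2J\delta}$ for all real $\lambda$, so that $M'\sim N(0,2J\delta)$. It also gives $\P_s(E)=\E_\infty[\mathbf 1_Ee^{M'-J\delta}]$. Among events of a given probability, this expectation is largest for an upper tail event of $M'$. Hence
\[
\P_s(E)\le\Phi\big(\Phi^{-1}(\P_\infty(E))+\sqrt{2J\delta}\big),\qquad E\in\mathcal F_{s+\delta},
\]
which contains \eqref{eq:median}.

Let $n=\lfloor T/\delta\rfloor$. The events $E_j=\{j\delta<\tau\le(j+1)\delta\}$, $0\le j<n$, are disjoint subsets of $\{\tau\le T\}$. One of them therefore satisfies $\P_\infty(E_j)\le\alpha/n$. Since $\P_{j\delta}=\P_\infty$ on $\mathcal F_{j\delta}$, we get $\P_{j\delta}(E_j)\ge1-2\alpha$ from \eqref{eq:def}. This proves \eqref{eq:lower}. If $\delta\le\log(T)/J$, then the right-hand side of \eqref{eq:lower} is at least $(1-o(1))\sqrt{2\log T}$, and the last claim follows.
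\end{proof}

\subsection{Systems at the Turing threshold}

\paragraph{The linear part}
With $d_A=D_Ak^2<d_I=D_Ik^2$ choose
\[
r>\frac{2d_Ad_I}{d_I-d_A},\qquad p=2d_A+\frac{rd_A}{d_I},\qquad q=pr+d_Ad_I=\frac{d_A(r+d_I)^2}{d_I}.
\]
Then $p<r$. The operator $\mathcal L(u,v)=(D_A\Delta u+pu-qv,\ D_I\Delta v+u-rv)$ acts on the Fourier modes of frequency $nk$ by
\[
M_n=\begin{pmatrix}p-d_An^2&-q\\1&-r-d_In^2\end{pmatrix},\qquad\tr M_n<0,\qquad\det M_n=d_Ad_I(n^2-1)^2.
\]
Put $\rho=1/(r+d_I)$ and $m=D_I/(D_I-D_A)$. The matrix $M_1$ has the right null vector $(1,\rho)$ and the left null vector $(1,-q\rho)$, whose inner product is $1/m$. Let $\Pi u=\frac2L(\ip u{e_1},\ip u{e_2})$. We decompose
\[
(u,v)=(Z\cdot e)(1,\rho)+w,\qquad Z=m\,\Pi(u-q\rho v)\in\R^2.
\]
The projection $Q:(u,v)\mapsto w$ commutes with $\mathcal L$. On the $n$-th mode the norm of $e^{t\mathcal L}Q$ is at most $Ce^{-c(1+n^2)t}$. This follows from the symmetric part of $M_n$ for large $n$, and from the eigenvalues for the finitely many other $n$.

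\paragraph{Slow and fast variables}
For $h>0$ and large $R$ consider the auxiliary system
\begin{equation}\label{eq:aux}
\partial_t(u,v)=\mathcal L(u,v)+\big(-V'(u/R)+h\vartheta_se_1+\sigma_A\xi_A,\ R^{-1}\sigma_I\xi_I\big),
\end{equation}
for which $J=h^2L/\sigma_A^2$. The potential is either $V(z)=\frac K2(|z|-1)_+^2$ with $K>0$, or $V(z)=z^2/2$. Constants may depend on $V$ but, unless stated otherwise, not on $R$ or $s$. Define
\[
U(y)=\frac2L\int_\Lambda V(y\cdot e(x))\,dx,\quad y\in\R^2,\qquad U_0(z)=U(z,0).
\]
The function $U$ is radial and convex, it grows quadratically, and $\nabla U(y)=\Pi V'(y\cdot e)$. It is $C^2$ with bounded Hessian by dominated convergence, because the sets $\{x:|y\cdot e(x)|=1\}$ are null. There is a unique $z_*>0$ with $U_0'(z_*)=h$. Put $y_*=(-z_*,0)$ and
\[
\Psi(y)=U(y)+hy_1-U(y_*)+hz_*.
\]
This convex function has its minimum $0$ at $y_*$, with positive definite Hessian $\operatorname{diag}(U_0''(z_*),h/z_*)$. Therefore
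\begin{equation}\label{eq:Psi}
\nabla\Psi(y)\cdot(y-y_*)\ge\Psi(y)\ge c|y-y_*|^2,\qquad|\nabla\Psi|^2\ge c\Psi.
\end{equation}
With $Y=Z/R$ and a standard planar Brownian motion $\beta$, projecting \eqref{eq:aux} gives
\begin{align}
dZ&=m\big(-\nabla U(Y)+(h\vartheta_s,0)+\epsilon_t\big)dt+\varsigma_R\,d\beta,\qquad|\epsilon_t|\le C\norm{w(t)}/R,\label{eq:Z}\\
\norm{w(t)}&\le C\norm{w(0)}+C\int_0^te^{-c(t-t')}\big(1+|Y(t')|+\norm{w(t')}/R\big)dt'+\norm{\bar w(t)}.\label{eq:w}
\end{align}
Here $\varsigma_R^2=2m^2L^{-1}(\sigma_A^2+q^2\rho^2\sigma_I^2R^{-2})$, so that $2m/\varsigma_R^2\to\lambda_*:=J/(mh^2)$. The process $\bar w$ is the stochastic convolution with $e^{t\mathcal L}Q$. It is a combination, with bounded coefficients, of two processes $\hat w(t)-e^{t\mathcal L}\hat w(0)$, where $\hat w$ is a continuous stationary Gaussian process in the range of $Q$ that does not depend on $R$. Fernique's theorem yields
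\begin{equation}\label{eq:fernique}
\P\Big(\sup_{j\le t\le j+1}\norm{\bar w(t)}>z\Big)\le Ce^{-cz^2},\qquad j,z\ge0.
\end{equation}
The mean of $u$ over $[0.4L,0.6L]$ is
\begin{equation}\label{eq:front}
u_{\rm front}=c_FRY_1+O(\norm w),\qquad c_F=\frac{\sin(\pi/5)}{\pi/5}=0.935\ldots
\end{equation}
For $|\ell|<z_*$ we set
\[
\tau^\ell=\inf\{t\ge0:u_{\rm front}(t)\ge c_FR\ell\},\qquad
t_\ell=\frac1m\int_{-z_*}^\ell\frac{dz}{h-U_0'(z)},\qquad H_\ell=\lambda_*\Psi(\ell,0).
\]
Proposition \ref{prop:main} below shows, for small $\eta>0$, that $\tau^\ell$ has persistence $e^{(H_\ell-\eta)R}$ and delay $(t_\ell+\eta)R$, with error probabilities tending to zero as $R\to\infty$.

\begin{proof}[Proof of Theorem \ref{thm:attain}]
Take $h=a\bar g$ and $V(z)=\frac K2(|z|-1)_+^2$. In the variables
\[
A=\tfrac32R+u,\qquad I=\tfrac32R^2/r+Rv,
\]
the system \eqref{eq:aux} has the form \eqref{eq:model} with $g\equiv\bar g$, $f_I=RA-rI$ and $f=pu-qv-V'(u/R)$. Start from $(u,v)=-Re_1(1,\rho)$, that is, from $Y=(-1,0)$ and $w=0$. Both initial concentrations are positive. Since $\mu_{\rm rear}=R(3/2+c_F)$, we have
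\[
\tau_\gamma=\tau^\ell\qquad\text{for}\qquad\ell=\gamma-\frac{3(1-\gamma)}{2c_F}\in(-1,1).
\]
The function $U_0$ vanishes on $[-1,1]$ and is non-increasing to the left of this interval. Thus $t_\ell\le(z_*+\ell)/(mh)$ and $\Psi(\ell,0)\ge\Psi(\ell,0)-\Psi(-1,0)=h(1+\ell)$. It follows that
\[
\frac{Jt_\ell}{H_\ell}\le\frac{z_*+\ell}{1+\ell}.
\]
As $K\to\infty$ we have $z_*\downarrow1$. Fix $K$ and then $\eta\in(0,H_\ell)$ such that $J(t_\ell+\eta)\le(1+\varepsilon)(H_\ell-\eta)$, and put $R=\log(T)/(H_\ell-\eta)$. Proposition \ref{prop:main} gives the main claim and (i) for large $T$, even with $\alpha/2$ in place of $\alpha$.

For (ii) fix such $T$ and $R$, on which constants may now depend. Note that $\ell>0$ for $\gamma\ge2/3$. Choose $b\in(0,c_FR\ell)$ such that $\{(t,x)\in[0,2T]\times\Lambda:u(t,x)=b\}$ is $\P_\infty$-almost surely Lebesgue null. This excludes only countably many values. Replace $f$ by
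\[
f_n=\min\{f,\ n|u-b|-2h\}.
\]
These functions are Lipschitz, piecewise affine and non-increasing in $I$. Moreover, $0\le f-f_n\le|f|+2h$, and $f_n\to f$ where $u\ne b$.

\emph{The solution with noise.} By Girsanov's theorem, the relative entropy of $\P_s$ with respect to the modified law on $\mathcal F_{2T}$ is at most
\[
\frac1{2\sigma_A^2}\,\E_s\int_0^{2T}\norm{(f-f_n)(X(t))}^2dt.
\]
The integral tends to zero in $L^2(\P_\infty)$ by dominated convergence. The densities $d\P_s/d\P_\infty$ on $\mathcal F_{2T}$ are bounded in $L^2(\P_\infty)$ by \eqref{eq:girsanov}. Hence the entropy tends to zero uniformly in $s$. By Pinsker's inequality, \eqref{eq:def} holds for the modified kinetics when $n$ is large.

\emph{The solution without noise.} Let $s=0$. For the unmodified kinetics the solution stays in the first mode as long as $|u|\le R$. It is given by $u^0(t)=\phi(t)e_1$, where
\[
\phi(0)=-R,\qquad\phi'(t)=h\big(m-(m-1)e^{t\tr M_1}\big)\ge h.
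\]
Define $t_1<t_2$ by $\phi(t_1)=-b$ and $\phi(t_2)=0$. The modified solutions $(u^n,v^n)$ and their reaction terms are uniformly bounded on $[0,t_2]$. By heat kernel estimates, a subsequence converges in $C([0,t_2];C^1(\Lambda;\R^2))$ to some $(u^*,v^*)$. Along a further subsequence, $(f_n-f)(u^n,v^n)$ converges weakly-$*$ to a bounded function $\chi\le0$. The limit solves the unmodified system with the additional source $\chi$ in the first equation.

The source vanishes almost everywhere outside $\{u^*=b\}$. Since $\{u^*=b,\ \partial_xu^*\ne0\}$ is null, it vanishes until $u^*$ first has a spatial critical point at level $b$. Up to that time $(u^*,v^*)=(u^0,v^0)$ by uniqueness, so that time is $t_1$. For $t>t_1$ the two solutions, and hence their unmodified reaction terms, differ by at most $C(t-t_1)$. As $\chi\le0$ and the heat kernel is positive, we obtain
\[
\max_xu^*(t,x)\le\max_xu^0(t,x)+C(t-t_1)^2\le b-h(t-t_1)+C(t-t_1)^2.
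\]
Thus there is a time $t_3$ slightly larger than $t_1$ with $\max_xu^*(t_3,x)<b$ and $u^*_{\rm front}<0$ on $[0,t_3]$. The same holds for $u^n$ with large $n$ in the subsequence.

The function $u^n$ is a classical solution. If it reached $b$ for a first time after $t_3$, then at the touching point we would have $0\le\partial_tu^n\le f_n+h\le-h$, which is impossible. Hence $u^n<b<c_FR\ell$ after $t_3$, and $\tau_\gamma=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:meinhardt}]
Consider \eqref{eq:aux} with $V(z)=z^2/2$, $h=1$ and activator noise level $\sqrt{L/J_0}$. Then $U(y)=|y|^2/2$ and $z_*=1$. For $\ell=0.4$ we find
\[
\frac{J_0t_\ell}{H_\ell}=\frac{\log(2/(1-\ell))}{(1+\ell)^2/2}=\frac{\log(10/3)}{0.98}<1.229.
\]
Choose $\eta>0$ so small that $J_0(t_{\ell+\eta}+\eta)\le1.23(H_{\ell-\eta}-\eta)$, and put $R=\log(T)/(H_{\ell-\eta}-\eta)$. Fix $r_A>\max\{p,q/r\}$ and define the other parameters by
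\[
r_A\frac{1-3b_A}{1+b_A}=p-\frac1R,\qquad\zeta_A=b_A,\qquad r_I=r,\qquad b_I=\frac q{r_A},\qquad\zeta_I=1-\frac{b_I}r.
\]
They are positive for large $R$. At $X_*=(1,b_I/r)$ the kinetics \eqref{eq:meinhardt} are smooth, with
\[
f=f_I=0,\qquad g=r_A,\qquad\partial_Af=p-1/R,\qquad\partial_If=-r_A.
\]
Put $\nu=ar_A$, so that $\sigma_A=\nu\sqrt{L/J_0}$. Write $X=X_*+\nu(u^\nu,b_Iv^\nu)$ and start from $(u^\nu,v^\nu)=-Re_1(1,\rho)$. The reaction terms in the equation for $(u^\nu,v^\nu)$ are uniformly Lipschitz. As $\nu\to0$ they converge locally uniformly to those of \eqref{eq:aux}. Gronwall's inequality gives $(u^\nu,v^\nu)\to(u,v)$ almost surely, uniformly on $[0,2T]\times\Lambda$ and in $s$. In particular, $g(X)\to r_A$ in the same sense.

For $\gamma=(1+\nu c_FR\ell)/(1+\nu c_FR)$, the time $\tau_\gamma$ is the first time at which $u^\nu_{\rm front}\ge c_FR\ell$. With probability tending to one as $\nu\to0$, uniformly in $s$, we therefore have
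\[
\tau^{\ell-\eta}\wedge2T\le\tau_\gamma\wedge2T\le\tau^{\ell+\eta}\wedge2T.
\]
The claim follows from Proposition \ref{prop:main} at the levels $\ell-\eta$ and $\ell+\eta$.
\end{proof}

\begin{proposition}\label{prop:main}
Let $-z_*\le z_0<\ell<z_*$ and $0<\eta<H_\ell$. Suppose that the initial values in \eqref{eq:aux} satisfy $\E|Y(0)-(z_0,0)|^2\to0$ and $\E\norm{w(0)}^2\le C$ as $R\to\infty$. Then:
\begin{enumerate}
\item $\sup_{0\le s<\infty}\P_s(\tau^\ell>s+(t_\ell+\eta)R)\to0$,
\item $\P_\infty(\tau^\ell\le e^{(H_\ell-\eta)R})\to0$.
\end{enumerate}
Moreover, for large $R$ the dynamics with $s=\infty$ have invariant laws which satisfy the assumption with $z_0=-z_*$.
\end{proposition}

\begin{proof}
\emph{Moment bounds.} Let $\varphi(t)=\E_\infty|Z(t)-Ry_*|^2$ and $\psi(t)=\sup_{t'\le t}\E_\infty\norm{w(t')}^2<\infty$. It\^o's formula, \eqref{eq:Psi}, \eqref{eq:Z} and Young's inequality give $\varphi'\le-c\varphi/R+C\psi/R+C$. Hence
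\[
\varphi(t)\le CR^2e^{-ct/R}+C(R+\psi(t)).
\]
Inserting this into \eqref{eq:w} and using \eqref{eq:fernique} yields $\psi(t)\le C+C\psi(t)/R^2$, so $\psi\le C$ for large $R$. The same argument applies after a reversal, with $-y_*$ in place of $y_*$. Thus
\begin{equation}\label{eq:moments}
\E_\infty|Y(t)-y_*|^2\le Ce^{-ct/R}+C/R,\qquad\sup_{s,t}\E_s\norm{w(t)}^2\le C.
\end{equation}
For fixed $R$, smoothing over a unit time interval now bounds $(u,v)(t)$, $t\ge1$, in mean square in the Sobolev space $H^{1/4}$. The time averages of its laws under $\P_\infty$ are therefore tight in $L^2$. The dynamics are Feller, so every limit point is invariant by the Krylov-Bogoliubov theorem. It is carried by continuous functions, since solutions are continuous at positive times. By \eqref{eq:moments} and Fatou's lemma it satisfies $\E|Y-y_*|^2\le C/R$ and $\E\norm w^2\le C$. This proves the last statement.

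(i). On the time scale $R$, equation \eqref{eq:Z} for $Y$ is the ordinary differential equation
\[
\dot y=m\big(-\nabla U(y)+(h\vartheta_s,0)\big),
\]
perturbed by a Brownian motion of size $R^{-1/2}$ and by a drift of mean square at most $C/R^2$. By Gronwall's inequality, on intervals of length $NR$ the process $Y$ follows this flow up to a mean square error $C_N/R$.

Under the old signal the flow preserves the segment $\Sigma=[-z_*,z_0]\times\{0\}$. We use the approximation for $s\le NR$ and \eqref{eq:moments} for $s>NR$. Letting first $R$ and then $N$ tend to infinity gives
\[
\sup_s\E_\infty\operatorname{dist}(Y(s),\Sigma)^2\to0.
\]
Under the new signal the flow preserves the first axis and the order on it. The solution starting at $y_*$ is strictly increasing and passes $\ell$ at time $t_\ell$. At time $t_\ell+\eta$, all solutions starting in $\Sigma$ thus have $y_1\ge\ell+2c$ for some $c>0$. Hence $Y_1(s+(t_\ell+\eta)R)\ge\ell+c$ with $\P_s$-probability tending to one, uniformly in $s$. We conclude by \eqref{eq:front} and \eqref{eq:moments}.

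(ii). Put $T_R=e^{(H_\ell-\eta)R}$. The function $z\mapsto\Psi(z,0)$ is strictly increasing on $[-z_*,\infty)$. Choose $z_0<z_1<z_2<\ell$ and $0<\lambda<\lambda_*$ with $\lambda\Psi(z_2,0)>H_\ell-\eta$. The event
\[
\Omega_0=\{\Psi(Y(0))\le\Psi(z_1,0),\ \norm{w(0)}\le R^{1/2}\}
\]
has probability tending to one, and we work on it. Let $\varrho$ be the first time at which $\norm w\ge R^{3/4}$ or $\Psi(Y)\ge\Psi(z_2,0)$. Since $\Psi(y)\ge\Psi(y_1,0)$, we have $Y_1\le z_2$ on $[0,\varrho]$. By \eqref{eq:front}, $\tau^\ell\ge\varrho$ for large $R$.

On $[0,\varrho]$, inequality \eqref{eq:w} gives $\norm w\le CR^{1/2}+\norm{\bar w}$. By \eqref{eq:fernique}, the probability that $\varrho\le T_R$ and $\norm{w(\varrho)}\ge R^{3/4}$ is at most $C(T_R+1)e^{-cR^{3/2}}\to0$.

For the other possibility consider $\Theta=\exp(\lambda R\Psi(Y))$. By It\^o's formula its drift before $\varrho$ is at most
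\[
\Theta\Big(-\lambda\big(m-\tfrac12\lambda\varsigma_R^2\big)|\nabla\Psi(Y)|^2+CR^{-1/4}|\nabla\Psi(Y)|+\frac CR\Big)
\le\Theta\big(-c\Psi(Y)+CR^{-1/2}\big).
\]
Here we used $\lambda<\lambda_*$, Young's inequality and \eqref{eq:Psi}. The right-hand side is positive only if $\Psi(Y)\le CR^{-1/2}$, so it is at most $e^{C\sqrt R}$. Optional stopping and Markov's inequality give
\[
\P_\infty\big(\Omega_0,\ \varrho\le T_R,\ \Psi(Y(\varrho))\ge\Psi(z_2,0)\big)
\le e^{-\lambda R\Psi(z_2,0)}\big(e^{\lambda R\Psi(z_1,0)}+T_Re^{C\sqrt R}\big)\to0.\qedhere
\]
\end{proof}

\subsection{Scalar equations}

\paragraph{Equilibria}
Choose $F,G$ with $F'=-f$ and $G'=g$. Let $\mathbb W$ be the measure on $C(\Lambda)$ given by a Brownian bridge with variance parameter $\sigma_A^2/(2D_A)$ and a Lebesgue distributed starting point. Define the probability measures
\begin{equation}\label{eq:gibbs}
d\pi_0\propto\exp\Big(-\frac2{\sigma_A^2}\int_\Lambda F(A)\,dx\Big)d\mathbb W,\qquad
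d\pi_\pm=\frac{e^{\pm S}}{\mathcal Z}\,d\pi_0,\qquad S(A)=\frac{2a}{\sigma_A^2}\ip{e_1}{G(A)}.
\end{equation}
Rotation by $L/2$ preserves $\pi_0$ and changes the sign of $S$. Hence $\mathcal Z=\int\cosh S\,d\pi_0\ge1$ is the same for both signs. We use the classical fact that the gradient system with constant signal $\pm1$ is reversible with respect to $\pi_\pm$, see \citep{Fun} and \citep[Section 8.6]{DZ96}. Let $\Q_\pm$ be the corresponding stationary path laws, with expectations $\E_\pm$. Then $\P_\infty=\Q_-$ and $d\P_0/d\Q_+=e^{-2S(A(0))}$.

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
(i). Fix a time step $t_0>0$ and integers $n,N\ge1$, and put $\Gamma=2\kappa+Jt_0$.

\emph{Comparison over one step.} On $\mathcal F_{t_0}$ the density $d\Q_+/d\Q_-$ is the product of $e^{2S(A(0))}$ and the density in \eqref{eq:girsanov}. By Proposition \ref{prop:domination} below, its $\lambda$-th moment for $\lambda\ge1$ is at most
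\[
e^{\lambda(\lambda-1)Jt_0}\int e^{(2\lambda-1)S}d\pi_0\le e^{\lambda^2\Gamma}.
\]
Let $0\le\Xi\le1$ be $\mathcal F_{t_0}$-measurable. H\"older's inequality gives $\E_+\Xi\le(\E_-\Xi)^{1-1/\lambda}e^{\lambda\Gamma}$. The choice $\lambda=1+\sqrt{\log(N)/\Gamma}$ shows that
\begin{equation}\label{eq:transfer}
\E_-\Xi\le\frac1N\qquad\Longrightarrow\qquad\E_+\Xi\le\epsilon_N:=\frac1Ne^{\Gamma+2\sqrt{\Gamma\log N}}.
\end{equation}

\emph{A slowly varying observable.} Define the killed transition operator
\[
\mathcal K\varphi(A_0)=\E_-[\varphi(A(t_0))\mathbf 1_{\{\tau>t_0\}}\mid A(0)=A_0].
\]
The event that $B$ is not visited during $[0,t_0]$ is invariant under time reversal, so $\mathcal K$ is a self-adjoint contraction on $L^2(\pi_-)$. It is non-negative, being the square of the same operator for the step $t_0/2$. Let $\varphi=\mathcal K^N1$ be the probability of avoiding $B$ up to time $Nt_0$ under the old signal, and put $\varphi_j=\varphi(A(jt_0))\in[0,1]$. The spectral theorem gives
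\begin{align*}
\E_-\big[(\varphi_1-\varphi_0)^2\mathbf 1_{\{\tau>t_0\}}+(\varphi_0^2+\varphi_1^2)\mathbf 1_{\{\tau\le t_0\}}\big]
&=2\ip\varphi{(1-\mathcal K)\varphi}_{L^2(\pi_-)}\\
&\le2\max_{0\le z\le1}z^{2N}(1-z)\le\frac1N.
\end{align*}
By \eqref{eq:transfer} the same observable varies slowly under the new signal:
\begin{equation}\label{eq:slow}
\E_+(\varphi_1-\varphi_0)^2\le\epsilon_N,\qquad\E_+\big[\varphi_0^2\mathbf 1_{\{\tau\le t_0\}}\big]\le\epsilon_N.
\end{equation}

\emph{Forward and backward martingales.} We argue under $\Q_+$ as in \citep{NPSS}. Let $\mathcal P$ be the transition operator for the new signal and the step $t_0$, and put
\[
d_j=\varphi_{j+1}-\mathcal P\varphi(A(jt_0)),\qquad\hat d_j=\varphi_{j-1}-\mathcal P\varphi(A(jt_0)).
\]
The $d_j$ are martingale differences. By reversibility, the $\hat d_j$ are martingale differences in reversed time. Both have second moments at most $\epsilon_N$, and $\varphi_{j+1}-\varphi_{j-1}=d_j-\hat d_j$. Summing over odd $j$ expresses $\varphi_i-\varphi_0$ for even $i\le n$. By Doob's inequality, the maximal forward sum has $L^2$-norm at most $2\sqrt{n\epsilon_N}$. Each backward sum is a difference of two values of a reversed martingale, so the maximal one has norm at most $4\sqrt{n\epsilon_N}$. For odd $i$ we add one increment, and the maximal increment has norm at most $\sqrt{n\epsilon_N}$. Hence
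\[
\Big\lVert\max_{i\le n}|\varphi_i-\varphi_0|\Big\rVert_{L^2(\Q_+)}\le7\sqrt{n\epsilon_N}.
\]
Let $E_j$ be the event that $B$ is visited during $[jt_0,(j+1)t_0]$. Then
\[
\varphi_0\mathbf 1_{\{\tau\le nt_0\}}\le\max_{j<n}|\varphi_j-\varphi_0|+\max_{j<n}\varphi_j\mathbf 1_{E_j}.
\]
By stationarity and \eqref{eq:slow}, the left-hand side has norm at most $8\sqrt{n\epsilon_N}$ in $L^2(\Q_+)$.

\emph{Conclusion.} The second moment of $d\P_0/d\Q_+$ under $\Q_+$ is at most $\int e^{-3S}d\pi_0\le e^{9\kappa/2}$. Also $\E_0[1-\varphi_0]=\P_\infty(\tau\le Nt_0)$. The Cauchy-Schwarz inequality now gives
\begin{align*}
\P_0(\tau\le nt_0)&\le\E_0[1-\varphi_0]+\E_0\big[\varphi_0\mathbf 1_{\{\tau\le nt_0\}}\big]\\
&\le\P_\infty(\tau\le Nt_0)+8e^{9\kappa/4+\Gamma/2}\sqrt{n/N}\,e^{\sqrt{\Gamma\log N}}.
\end{align*}
Take $N=\lfloor T/t_0\rfloor$ and $n=\lceil\delta/t_0\rceil$. Then \eqref{eq:def} implies $n\ge cNe^{-2\sqrt{\Gamma\log N}}$, with $c$ depending only on $\alpha,\kappa,\Gamma$. Choosing $t_0$ so small that $2\sqrt\Gamma<(1+\varepsilon)\sqrt{8\kappa}$ proves (i).

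(ii). Let $f(y)=-\eta y$ for a small $\eta>0$, and put $\omega=D_Ak^2+\eta=J/\kappa+\eta$ and $h=a\bar g$. The coefficient $Z=\frac2L\ip A{e_1}$ solves $dZ=(-\omega Z+h\vartheta_s)dt+\sigma_A\sqrt{2/L}\,d\beta$ with a scalar Brownian motion $\beta$. Starting from $\pi_-$ we get
\[
\frac{\sqrt{L\omega}}{\sigma_A}\Big(Z(t)+\frac h\omega\Big)=\mathcal O(t)+2\sqrt{J/\omega}\,\big(1-e^{-\omega(t-s)_+}\big),
\]
where $\mathcal O$ is a stationary Ornstein-Uhlenbeck process with unit variance. It satisfies $\max_{[0,t]}\mathcal O-\sqrt{2\log t}\to0$ in probability as $t\to\infty$ \citep[Chapter 12]{LLR}. Let $\tau$ be the first time at which the left-hand side is at least $\sqrt{2\log T}+\eta$. Then $\P_\infty(\tau\le T)\to0$. Define $\delta$ by
\[
\sqrt{2\log\delta}=\sqrt{2\log T}-2\sqrt{J/\omega}+2\eta.
\]
Considering the maximum over $[s+\delta/2,s+\delta]$ shows $\sup_s\P_s(\tau>s+\delta)\to0$. Finally, $\log(T/\delta)/\sqrt{\log T}$ converges to $\sqrt8(\sqrt{J/\omega}-\eta)$, which exceeds $(1-\varepsilon)\sqrt{8\kappa}$ for small $\eta$.
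\end{proof}

\begin{proposition}\label{prop:domination}
For all confining scalar kinetics and all $\lambda\in\R$ we have $\int e^{\lambda S}d\pi_0\le e^{\lambda^2\kappa/2}$.
\end{proposition}

For constant $g$ this is a continuum form of the Gaussian domination bound in \citep{FSS}. For general $g$ we use transfer operators. The proof borrows exponential conjugation from \citep{Dav} and the evolution of volume elements from \citep[Chapter V]{Tem}.

\begin{proof}
Put $c_0=\sigma_A^2\bar g^2/(4D_A)$. We show for $\psi\in C^1(\Lambda)$ that
\begin{equation}\label{eq:dom}
\int\exp\big(\ip{\psi'}{G(A)}\big)\,d\pi_0\le\exp\big(c_0\norm\psi^2\big).
\end{equation}
The claim is the case $\psi(x)=-2\lambda a\sin(kx)/(\sigma_A^2k)$. By truncation and Fatou's lemma we may assume that $G$ is bounded and Lipschitz with $|G'|\le\bar g$.

On the real space $L^2(\R)$ consider the Schr\"odinger operator
\[
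\mathcal H=-\frac{\sigma_A^2}{4D_A}\frac{d^2}{dy^2}+\frac2{\sigma_A^2}F,
\]
with bilinear form $\mathfrak h$. Since $F(y)\ge cy^2-C$, it has discrete spectrum $\lambda_1\le\lambda_2\le\cdots$, and $e^{-x\mathcal H}$ is of trace class for $x>0$. For $\omega\in\R$ let
\[
\mathcal T_x^\omega=e^{\omega G}e^{-x\mathcal H}e^{-\omega G},\qquad\mathcal H_\omega=e^{\omega G}\mathcal He^{-\omega G}.
\]
Multiplication by $e^{\pm\omega G}$ preserves the form domain. For $\phi$ in the domain of $\mathcal H_\omega$, the terms linear in $\omega$ cancel in
\[
\ip{\mathcal H_\omega\phi}\phi=\mathfrak h(e^{-\omega G}\phi,e^{\omega G}\phi)
=\mathfrak h(\phi,\phi)-\frac{\sigma_A^2\omega^2}{4D_A}\norm{G'\phi}^2
\ge\mathfrak h(\phi,\phi)-c_0\omega^2\norm\phi^2.
\]
Take $j$ orthonormal vectors, and let $\mathcal V(x)$ be the volume spanned by their images under $\mathcal T_x^\omega$. For $x>0$ these images are linearly independent and lie in the domain of $\mathcal H_\omega$. Let $\phi_1,\dots,\phi_j$ be an orthonormal basis of their span. Differentiating the Gram determinant and using Ky Fan's minimum principle gives
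\[
\frac d{dx}\log\mathcal V(x)=-\sum_{i\le j}\ip{\mathcal H_\omega\phi_i}{\phi_i}\le-\sum_{i\le j}(\lambda_i-c_0\omega^2).
\]
The singular values $s_1\ge s_2\ge\cdots$ of $\mathcal T_x^\omega$ thus satisfy $\prod_{i\le j}s_i\le\prod_{i\le j}e^{-x(\lambda_i-c_0\omega^2)}$ for every $j$. Such inequalities for products imply the corresponding inequality for sums of $n$-th powers \citep[Chapter 1]{Sim}. For the Schatten norm of order $n$ this means
\[
\norm{\mathcal T^\omega_{L/n}}_n\le e^{c_0\omega^2L/n}\big(\tr e^{-L\mathcal H}\big)^{1/n}.
\]
Now let $x_i=iL/n$ and $\omega_i=\psi(x_i)$, so that $\omega_0=\omega_n$. The Feynman-Kac formula and H\"older's inequality for Schatten norms \citep[Chapter 2]{Sim} yield
\[
\int\exp\Big(\sum_{i=1}^n(\omega_i-\omega_{i-1})G(A(x_i))\Big)d\pi_0
=\frac{\tr\big(\mathcal T^{\omega_1}_{L/n}\cdots\mathcal T^{\omega_n}_{L/n}\big)}{\tr e^{-L\mathcal H}}
\le\exp\Big(\frac{c_0L}n\sum_{i=1}^n\omega_i^2\Big).
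\]
Both sums converge to the integrals in \eqref{eq:dom} as $n\to\infty$, because $A$ is continuous. Fatou's lemma finishes the proof.
\end{proof}

\end{document}
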